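# The price of confidence in federated optimization under second-order similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated optimization with $M$ clients, $\mu$-strong convexity and $\delta$-second-order similarity, client sampling lowers the communication cost from $MD$ to $M^{3/4}D$, where $D=\sqrt{\delta/\mu}\log(1/\epsilon)$. The first rate holds with certainty and the second in expectation. We determine the optimal cost at every failure probability $\beta$. For $\delta\ge\sqrt M\mu$ it is
$$\Theta\Big(\min\big\{MD,\;M^{3/4}D+(MD)^{4/5}\log^{1/5}(1/\beta)\big\}\Big).$$
This is a special case of one formula that is tight up to absolute constants in the number of clients, similarity, smoothness, strong convexity, accuracy and confidence. The lower bound holds for all randomized algorithms with value, gradient and proximal access to the clients. The upper bound is attained for all $\beta$ at once by a new method, Certified SVRP, which needs no smoothness and never returns an inaccurate point. The formula also gives the high-probability complexity of ordinary smooth finite sums, where the fifth root becomes a cube root.

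## 1 Introduction

In federated learning, a server trains a model on data that stays with $M$ clients. The underlying problem is
$$\min_{x\in\mathbb R^d}\Big[f(x)=\frac1M\sum_{m=1}^M f_m(x)\Big],\tag{1}$$
where only client $m$ can access the $\mu$-strongly convex loss $f_m$. The cost of a method is the number of exchanges between the server and individual clients. This cost can be made independent of the smoothness of the losses when their curvatures are close in the following sense.

**Assumption 1** (Second-order similarity). For some $\delta>0$ and all $x,y\in\mathbb R^d$,
$$\frac1M\sum_{m=1}^M\big\|\nabla f_m(x)-\nabla f(x)-[\nabla f_m(y)-\nabla f(y)]\big\|^2\le\delta^2\|x-y\|^2 .$$

Methods that contact every client in every round need on the order of $M\sqrt{\delta/\mu}$ exchanges (Arjevani and Shamir, 2015). Khaled and Jin (2022) showed that sampling the clients does better. Their stochastic variance-reduced proximal point method (SVRP), accelerated by Catalyst, needs $\tilde{\mathcal O}(M+M^{3/4}\sqrt{\delta/\mu})$ exchanges in expectation. They asked for lower bounds under partial participation. Lin et al. (2023) and Wang (2026) later showed that span-based methods cannot improve the exponent $3/4$.

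These results leave open how reliable the speedup can be. Assumption 1 bounds only a second moment, so a few clients may hold all the curvature in some direction, and a sampler can miss them for a long time. Markov's inequality gives failure probability $\beta$ at an extra cost of $M^{3/4}\sqrt{\delta/\mu}\log(1/\beta)$, which can cancel the whole gain. The question also matters for imperfect samplers, since an event of probability $e^{-B}$ becomes typical under a sampler that is $B$ nats away from the ideal one. We therefore ask:

<p align="center"><i>How much communication is needed to solve Problem (1) under Assumption 1 with probability at least 1 − β?</i></p>

### 1.1 Contributions

We answer this question up to absolute constants.

- **A lower bound at every confidence level (Theorem 1).** It covers arbitrary randomized algorithms that choose clients, query points and proximal stepsizes adaptively. Every client in the hard instance is strongly convex.
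- **One algorithm that is optimal at every confidence level (Certified SVRP, Theorem 2).** The method checks each sampled step against an exact lower model of $f$. Its output is always correct, and each upper quantile of its cost matches Theorem 1.
- **Explicit rates (Corollaries 1 and 2).** Confidence is free until $\log(1/\beta)$ reaches the number of passes over the clients. After that the cost grows like $\log^{1/5}(1/\beta)$, until it meets the deterministic rate. We also obtain the optimal rates for smooth finite sums, for highly similar clients, and for biased sources of randomness.

## 2 Related work

| Result | Communication complexity | Scope |
|---|---|---|
| Acc-S-DANE (Jiang et al., 2024) | $\mathcal O(MD)$ | deterministic |
| Catalyzed SVRP (Khaled and Jin, 2022) | $\tilde{\mathcal O}\big(M^{3/4}D+M^{3/4}\sqrt{\delta/\mu}\,\Lambda\big)$ | via Markov's inequality |
| AccSVRS (Lin et al., 2023) | $\mathcal O\big(M^{3/4}D+M^{3/4}\sqrt{\delta/\mu}\,\Lambda\big)$ | via Markov's inequality |
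| Lower bounds (Lin et al., 2023; Wang, 2026) | $\Omega(M^{3/4}D)$ | span-based methods |
| **Theorems 1 and 2 (new)** | $\Theta\big(\min\{MD,\ M^{3/4}D+(MD)^{4/5}\Lambda^{1/5}\}\big)$ | all oracle algorithms |

*Table 1: Cost of reaching accuracy $\epsilon$ with probability $1-\beta$ when $\delta\ge\sqrt M\mu$. Here $D=\sqrt{\delta/\mu}\log(1/\epsilon)$ and $\Lambda=\log(1/\beta)$.*

**Lower bounds under Assumption 1.** Lin et al. (2023) treat non-adaptive sampling. Wang (2026) allows adaptive cohorts and hides each link of a quadratic chain at one random client, which is the construction closest to ours. Neither bound grows as $\beta\to0$. We let the number of clients holding each link depend on $\beta$.

**Finite sums.** Woodworth and Srebro (2016) separated the randomized and deterministic complexities of smooth finite sums. Our result covers the range between these two ends. We remove span restrictions with a variant of their flattened, randomly rotated chains. Hannah et al. (2018) found that well-conditioned finite sums can be solved faster than $M\log(1/\epsilon)$, and the same effect appears here.

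**High-probability guarantees.** Generic boosting multiplies the cost by at least $\log(1/\beta)$ (Davis et al., 2021). Gorbunov et al. (2020) analyze clipped stochastic gradients by combining Bernstein's inequality with a bound on the iterates, and we use a similar argument. For numerical integration, Kunsch and Rudolf (2019) obtained sharp rates between the randomized and deterministic settings. We are not aware of such a result for finite-sum optimization.

**Inexact proximal methods.** Our outer loop is of Monteiro–Svaiter (2013) type. Its error allowance at the previous iterate follows the idea in Katyusha (Allen-Zhu, 2017) and RECAPP (Carmon et al., 2022). Their guarantees hold in expectation, whereas our criterion can be checked exactly. Averaged linearizations are the accuracy certificates of Nemirovski et al. (2010). The way we average local proximal points follows Jiang et al. (2024).

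## 3 Preliminaries

**Assumption 2.** We have $M\ge2$. Each $f_m$ is differentiable, $\mu$-strongly convex and $L$-smooth, where $2\mu\le L\le\infty$.

Taking $L=\infty$ imposes no smoothness. Taking $\delta=L$ gives the usual smooth finite-sum problem, since Assumption 1 then holds automatically.

In one *contact*, the server chooses a client $m$, a point $x$ and a stepsize $\eta>0$. It receives $f_m(x)$, $\nabla f_m(x)$ and
$$\operatorname{prox}_{\eta f_m}(x)=\arg\min_u\big[\eta f_m(u)+\tfrac12\|u-x\|^2\big].$$
An algorithm is any measurable randomized rule for choosing contacts and an output. It knows $M,\mu,\delta,L,\epsilon$ and must work in every dimension. Its communication complexity is its number of contacts.

Let $x_*$ minimize $f$, let $f_*=f(x_*)$, and let $w_0$ be the initial point. An *$\epsilon$-solution* is a point $\hat x$ with $f(\hat x)-f_*\le\epsilon\,(f(w_0)-f_*)$. Throughout, $\epsilon\in(0,1/2]$, $\beta\in[0,1/4]$ and $\Lambda=\log(1/\beta)$, with $\Lambda=\infty$ when $\beta=0$. The letters $c$ and $C$ denote positive absolute constants.

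For $s\in[M]$, define
$$\Gamma_s=\min\Big\{\delta\sqrt{\frac sM},\ \frac{Ls}M\Big\},\qquad N_s=1+\frac{\log(1/\epsilon)}{\log\big(1+\sqrt{\mu/\Gamma_s}\big)}.$$
The optimal complexity turns out to be
$$\mathcal T(\epsilon,\beta)=M\cdot\min\Big\{N_M,\ \min_{s\in[M]}\Big(N_s+\frac\Lambda s\Big)\Big\}.\tag{2}$$

## 4 Algorithms and theory

We first give the lower bound, then an algorithm that matches it, and then the resulting rates. All proofs are in the supplementary material.

### 4.1 The lower bound

**Theorem 1** (Lower bound). *Suppose an algorithm makes at most $T$ contacts and, on every instance satisfying Assumptions 1 and 2, returns an $\epsilon$-solution with probability at least $1-\beta$. Then $T\ge c\,\mathcal T(\epsilon,\beta)$.*

**The construction.** Each link of a chain is given to $s$ random clients. The assumptions then permit links of stiffness about $\Gamma_s$, so an algorithm must cross about $N_s$ links. With probability $e^{-\mathcal O(s)}$, the search for a holder of the next link takes $\Omega(M)$ contacts. All searches are therefore slow with probability $e^{-\mathcal O(sN_s)}$. A larger $s$ gives a longer chain but a rarer failure, and the worst case has $sN_s\approx\Lambda$. When $N_s\propto s^{1/4}$, this balance produces the exponent $1/5$.

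### 4.2 The Certified SVRP algorithm

SVRP does not attain (2), even for parameters where its expected cost is optimal.

**Example 1.** Let $d=1$, $\delta=\sqrt M\mu$ and $w_0=0$. Take $f_1(x)=\frac{(M+1)\mu}2x^2-x$ and $f_m(x)=\frac\mu2x^2-x$ for $m\ge2$. Assumption 1 holds and $x_*=1/(2\mu)$. Run SVRP for $T\ge6M$ steps with its prescribed stepsize $\mu/(2\delta^2)$ and refresh probability $1/M$.

With probability $(1-1/M)^{2T}\ge e^{-4T/M}$, client 1 is never sampled and the anchor is never refreshed. The last iterate is then $\big(1-(1+\frac1{2M})^{-T}\big)/\mu\ge0.9/\mu$, which is not a $\frac12$-solution. By contrast, Theorem 2 below gives failure probability $\exp(-c(T/M)^5)$ for these parameters once $T\ge CM$.

To match Theorem 1, we need a step that costs $\mathcal O(M)$ contacts and fails with probability $e^{-\Omega(s)}$. We also need to detect every failure, so that a failed step can be repeated. We build such a step in three parts. Fix $s\in[M]$ and a sufficiently large absolute integer $K$, and set
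$$\gamma=\max\{\Gamma_s,\sqrt{\mu\Gamma_s}\},\qquad\rho=\frac{K\gamma M}s,\qquad\eta=\frac1{K^4\gamma M},\qquad n=K^5M.\tag{3}$$

**Step (a): A smooth lower model.** Given an anchor $\omega$, let $c_m=\nabla f_m(\omega)-\nabla f(\omega)$ and $h_m=f_m-\langle c_m,\cdot\rangle$. The functions $h_m$ average to $f$. Define
$$F_m(x)=\min_u\Big[h_m(u)+\frac\rho2\|u-x\|^2\Big],\qquad P_m(x)=\operatorname{prox}_{f_m/\rho}(x+c_m/\rho).$$
The point $P_m(x)$ is an SVRP update, and it attains the minimum. Hence $G_m(x):=\nabla F_m(x)=\rho(x-P_m(x))$, and two contacts give both $F_m(x)$ and $G_m(x)$. The average $F=\frac1M\sum_mF_m$ lies below $f$. For a given center $y$, we will approximately minimize
$$H(x)=F(x)+\frac\gamma2\|x-y\|^2.$$

**Step (b): Bounding the noise.** A few of the vectors $G_m(y)$ may be very large. We give the $s$ largest a second control variate. This bounds the sampling noise without introducing bias or requiring a clipping radius.

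**Step (c): An exact certificate.** After the sampled run, every client linearizes $F_m$ at a constant number of random points of the trajectory. All clients have equal weight, so the average $\ell$ of these tangents satisfies $\ell\le F\le f$ whatever was sampled. Randomness affects only how tight $\ell$ is.

---

**Algorithm 1: Trial$(y,w,s)$**

1. Set $\omega=y$ if $\Gamma_s=\delta\sqrt{s/M}$, and $\omega=w$ otherwise. Compute $c_1,\dots,c_M$.
2. If $s=M$, take $K^2$ gradient steps on $H$ from $y$ with stepsize $1/(\rho+\gamma)$. Let $\bar x$ be the result, let $\ell$ be the tangent of $F$ at $\bar x$, and go to line 6.
3. Set $b_m=G_m(y)$ for the $s$ clients with the largest $\|G_m(y)\|$, and $b_m=0$ for the others. Let $\bar b=\frac1M\sum_mb_m$.
4. Set $x_0=y$. For $t=0,\dots,n-1$, draw $m_t$ uniformly from $[M]$ and set
$$x_{t+1}=x_t-\eta\big[G_{m_t}(x_t)-b_{m_t}+\bar b+\gamma(x_t-y)\big].$$
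Let $\bar x=\frac1n\sum_{t<n}x_t$.
5. For each client $m$, draw $K^5$ independent uniform indices $t\in\{0,\dots,n-1\}$ and form the tangent $F_m(x_t)+\langle G_m(x_t),\cdot-x_t\rangle$ for each. Let $\ell$ be the average of all $n$ tangents.
6. Return $x^+=\frac1M\sum_mP_m(\bar x)$ and $g=\nabla\ell$. The trial is *accepted* if
$$f(x^+)\le\ell(y)-\frac{\|g\|^2}{2\gamma}+\frac{\Gamma_s}{4\gamma}\big(f(w)-\ell(w)\big).\tag{4}$$

---

**Proposition 1.** *Under Assumptions 1 and 2, for any $y$ and $w$, a trial makes at most $CM$ contacts. It is rejected with probability at most $e^{-4s}$, and it is never rejected if $s=M$.*

We feed accepted trials to a restarted accelerated method. Let
$$A_j=\Big(\frac1{\sqrt\mu}+\frac j{2\sqrt\gamma}\Big)^2,\qquad J=2+\Big\lceil2\sqrt{\gamma/\mu}\Big\rceil,\qquad I=\Big\lceil\frac{\log(1/\epsilon)}{\log(2+\sqrt{\mu/\gamma})}\Big\rceil,$$
and $\alpha_j=A_{j+1}-A_j$.

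---

**Algorithm 2: Certified SVRP**

*Attempt$(s,E)$.* Set $w=w_0$, run the following stage $I$ times, and return $w$. Abort if more than $E$ trials would be needed in total.

1. Set $z=w$.
2. For $j=0,\dots,J-1$:
   - Set $y=(A_jw+\alpha_jz)/A_{j+1}$.
   - Repeat Trial$(y,w,s)$ until it is accepted.
   - Update $w\leftarrow x^+$ and $z\leftarrow z-\alpha_jg$.

*Main loop.* For each power of two $E\ge30N_1$ in increasing order, run Attempt$(s,E)$ with the largest $s\in[M]$ such that $30N_s\le E$. Output the result of the first attempt that does not abort.

---

**Theorem 2** (Convergence of Certified SVRP). *Under Assumptions 1 and 2, Algorithm 2 always outputs an $\epsilon$-solution. For every $\beta\in[0,1/4]$, it makes at most $C\,\mathcal T(\epsilon,\beta)$ contacts with probability at least $1-\beta$.*

**Communication complexity.** The algorithm does not take $\beta$ as input. It makes $\mathcal O(MN_1)$ contacts in expectation and $\mathcal O(MN_M)$ in the worst case, so it attains the best randomized and the best deterministic rate at once.

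**Computational complexity.** As in Catalyzed SVRP, the clients evaluate proximal operators exactly. They also report function values. The constants in our proof are large, and we have not tried to optimize them.

### 4.3 Explicit rates

**Corollary 1.** *The optimal number of contacts has the following order.*

*(i) If $L=\infty$ and $\delta\ge\sqrt M\mu$, then with $D=\sqrt{\delta/\mu}\log(1/\epsilon)$ it is*
$$\min\big\{MD,\ M^{3/4}D+(MD)^{4/5}\Lambda^{1/5}\big\}.$$

*(ii) If $\delta=L\ge M\mu$, then with $D=\sqrt{L/\mu}\log(1/\epsilon)$ it is*
$$\min\big\{MD,\ M^{1/2}D+(MD)^{2/3}\Lambda^{1/3}\big\}.$$

*(iii) If $L=\infty$, $\delta\le\sqrt M\mu/2$ and $\beta=1/4$, it is*
$$M+\frac{M\log(1/\epsilon)}{\log(\sqrt M\mu/\delta)}.$$

**Improvement over prior work.** In case (i), confidence is free for $\Lambda\le D/M^{1/4}$, and sampling keeps an advantage until $\Lambda\approx MD$. For example, let $\delta\ge M\mu$ and $\Lambda=M^{1/4}\log(1/\epsilon)$. Every earlier upper bound in Table 1 is then of order at least $MD$, while ours is $M^{3/4}D$.

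Case (iii) is the regime in which unaccelerated SVRP costs $\tilde{\mathcal O}(M\log(1/\epsilon))$. The exact rate is smaller by a factor of up to $\log(\sqrt M\mu/\delta)$.

**Comparison with the smooth setting.** Khaled and Jin (2022) observed that their rate beats accelerated finite-sum methods when $\delta\le L/\sqrt M$. By (2), this is the true threshold for ill-conditioned problems at constant confidence. At higher confidence the threshold becomes $\delta\le L\sqrt{s/M}$, where $s$ is the minimizer in (2), so similarity helps on more problems.

**Imperfect sampling.** Let $\mathsf P$ be the intended law of an algorithm's random choices. Call an algorithm with a budget of $T$ contacts *$h$-robust* if it returns an $\epsilon$-solution with probability at least $3/4$ under every law $\mathsf Q$ with $\mathrm{KL}(\mathsf Q\|\mathsf P)\le hT$. The law $\mathsf Q$ may depend on the instance.

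**Corollary 2.** *For $h>0$, the smallest budget of an $h$-robust algorithm is $\Theta(MN_{s_h})$, where $s_h=\min\{M,\lceil hM\rceil\}$. In case (i) of Corollary 1, this is*
$$\Theta\big(MD\,\min\{1,\ h+1/M\}^{1/4}\big).$$

The $M^{3/4}$ rate thus tolerates a divergence of order $1/M$ per contact and no more. The upper bound applies, with $h=\zeta^2$, when an adversary adaptively changes each sampling probability by a factor within $1\pm\zeta$. The lower bound allows the source to spend its total divergence freely.

## 5 Conclusion

We determined the communication complexity of federated optimization under second-order similarity at every confidence level, and gave one algorithm that attains it at all levels. The lower bound is for high dimension and for clients that answer value, gradient and proximal queries. It does not cover arbitrary encodings of local data. It remains open whether the same guarantees can be obtained with practical constants, inexact local solves and no knowledge of $\delta$.

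---

# Supplementary Material

## A Basic facts and notation

We write $\operatorname{avg}$ for $\frac1M\sum_{m=1}^M$.

**Fact 1** (see Beck, 2017, Chapters 5 and 6). The Moreau envelope $F_m$ is convex and $\rho$-smooth, and $F_m\le h_m$. A convex $\rho$-smooth function $\phi$ satisfies
$$\|\nabla\phi(x)-\nabla\phi(y)\|^2\le\rho\langle\nabla\phi(x)-\nabla\phi(y),x-y\rangle.$$
A nonnegative $L$-smooth function $\phi$ satisfies $\|\nabla\phi\|^2\le2L\phi$.

**Fact 2** (Bernstein form of Pinelis, 1994, Theorem 3.4). Let $X_1,\dots,X_n$ be martingale differences in a Euclidean space. Suppose that almost surely $\|X_i\|\le b$ and $\sum_i\mathbb E_{i-1}\|X_i\|^2\le W$. Then
$$\Pr\Big(\Big\|\sum_iX_i\Big\|>u\Big)\le2\exp\Big(-\frac{u^2}{2W+2bu/3}\Big).$$
In particular, $\|\sum_iX_i\|\le4\sqrt{Ws}+5bs$ except with probability $2e^{-7s}$.

**Fact 3.** If $s\le s'$, then $N_s\le N_{s'}\le\sqrt{s'/s}\,N_s$.

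*Proof.* We have $\Gamma_s\le\Gamma_{s'}\le(s'/s)\Gamma_s$, and $\log(1+\theta x)\ge\theta\log(1+x)$ for $\theta\in[0,1]$ and $x\ge0$. ∎

## B Proofs for the lower bound

By translation, we take $w_0=0$. Let $M'=\lfloor M/2\rfloor$ and $B=\lfloor M'/4\rfloor+1$. Then $B\ge M/12$.

**Lemma 1.** *Let $s$ and $k$ be integers with $1\le s\le\lceil M'/2\rceil$ and $1\le k\le\lceil(N_s-1)/20\rceil$. Any algorithm with a budget of $T<Bk/2$ contacts fails, on some instance satisfying Assumptions 1 and 2, with probability at least $\frac23\,2^{-sk}$. If $s=1$, it fails on some such instance with probability at least $1/3$.*

*Proof.*

**The instance.** Set $\lambda=\Gamma_s/16$ and $\alpha=3\mu/(2\lambda)=24\mu/\Gamma_s$. Define $q\in(0,1)$ by $q+1/q=2+\alpha$. Since $q^{-1/2}-q^{1/2}=\sqrt\alpha$,
$$q^{-1/2}\le1+5\sqrt{\mu/\Gamma_s}\le\big(1+\sqrt{\mu/\Gamma_s}\big)^5.$$
As $20(k-1)<N_s-1$, it follows that
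$$q^{2(k-1)}>\epsilon.\tag{5}$$

Draw a uniformly random orthonormal system $u_1,\dots,u_k$ in $\mathbb R^d$. Let $v_i=u_i-u_{i+1}$ for $i<k$, and $v_k=\sqrt{1-q}\,u_k$. For a small $\nu\in(0,1/2]$, define the links
$$\psi_0(x)=-\langle u_1,x\rangle,\qquad\psi_i(x)=\tfrac12\big(|\langle v_i,x\rangle|-\nu\|x\|\big)_+^2\quad(1\le i\le k).$$

Fix two disjoint groups of $M'$ clients. Independently for $i=0,\dots,k$, let $S_i$ be a uniform $s$-subset of the first group if $i$ is even, and of the second if $i$ is odd. Set
$$f_m(x)=\frac{3\mu}4\|x\|^2+\frac{\lambda M}s\sum_{i:\,m\in S_i}\psi_i(x).$$
Then $f=\frac{3\mu}4\|\cdot\|^2+\lambda\sum_{i=0}^k\psi_i$. We will choose $\nu$ small independently of $d$, and then $d$ large.

**The assumptions hold.** For $i\ge1$, the function $\psi_i$ is continuously differentiable, and its gradient vanishes where $\psi_i=0$. Where $\psi_i>0$, write $\tilde x=x/\|x\|$. The Hessian there is
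$$(\pm v_i-\nu\tilde x)(\pm v_i-\nu\tilde x)^\top-\nu\big(|\langle v_i,\tilde x\rangle|-\nu\big)(\mathrm{Id}-\tilde x\tilde x^\top),$$
which is within $5\nu$ of $v_iv_i^\top$ in operator norm. Any segment splits into finitely many pieces on which $\psi_i$ is positive or identically zero. Integrating along the segment from $y$ to $x$ gives
$$\nabla f_m(x)-\nabla f_m(y)=\big(\tfrac{3\mu}2\mathrm{Id}+U_m+R_m\big)(x-y),$$
where
$$U_m=\frac{\lambda M}s\sum_{i\ge1:\,m\in S_i}\theta_iv_iv_i^\top,\qquad\theta_i\in[0,1],\qquad\|R_m\|\le\frac{5\nu k\lambda M}s.$$

The links held by one client have the same parity, so their vectors $v_i$ are orthogonal. Hence $U_m\succeq0$ and $\|U_m\|\le2\lambda M/s\le L/8$. Moreover, for every vector $e$,
$$\operatorname{avg}\|U_me\|^2\le\frac{2\lambda^2M}s\sum_{i=1}^k\langle v_i,e\rangle^2\le\frac{8\lambda^2M}s\|e\|^2\le\frac{\delta^2}{32}\|e\|^2.$$
A variance is at most the corresponding second moment, and $\frac{3\mu}2+\frac L8\le\frac{7L}8$. So Assumptions 1 and 2 hold once $\nu$ is small enough.

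**An accurate output must correlate with $u_k$.** Let $f^0$ be the quadratic obtained by setting $\nu=0$. Direct substitution shows that its minimizer is $\sum_i\frac{q^i}{1-q}u_i$. Its minimum is $-\Delta_0$, where $\Delta_0=\frac{\lambda q}{2(1-q)}$. Its Hessian dominates
$$\lambda(\alpha+1-q)u_ku_k^\top=\lambda\frac{1-q}q\,u_ku_k^\top.$$
Therefore $\langle u_k,x\rangle=0$ implies $f^0(x)\ge-(1-q^{2(k-1)})\Delta_0$.

We also have $0\le f^0(x)-f(x)\le\sqrt2\,\nu k\lambda\|x\|^2$, and in particular $f_*\le-\Delta_0$. Since $f(0)=0$, an $\epsilon$-solution $\hat x$ satisfies $f(\hat x)\le-(1-\epsilon)\Delta_0<0$. This forces $\|\hat x\|\le2\lambda/\mu$.

Suppose that $|\langle u_k,\hat x\rangle|\le\nu\|\hat x\|$. Comparing $\hat x$ with its projection onto $u_k^\perp$ gives
$$f(\hat x)\ge-(1-q^{2(k-1)})\Delta_0-\mathcal O(\nu),$$
with a hidden constant independent of $d$. By (5), this is a contradiction for small $\nu$. Hence
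$$\text{every }\epsilon\text{-solution satisfies }|\langle u_k,\hat x\rangle|>\nu\|\hat x\|.\tag{6}$$

**An ideal run.** Let $f_m^{<j}$ be $f_m$ with all links $i\ge j$ removed. It depends only on $u_1,\dots,u_j$ and $S_0,\dots,S_{j-1}$. The ideal run uses the algorithm's own coins and keeps a level $j$, initially $0$. When client $m$ is contacted, the level first increases by one if $m\in S_j$. The contact is then answered using $f_m^{<j}$ at the updated level. The run is stopped if the level reaches $k$.

Fix the coins and the sets $S_i$. The event that a given contact is answered at level $j$ is determined by $u_1,\dots,u_j$. On that event, so are its query point and its proximal answer. The same holds for an output produced at level $j$.

Given $u_1,\dots,u_j$, each $u_i$ with $i>j$ is uniform on the unit sphere of their orthogonal complement. So for each of these at most $2T+1$ points $p$, the conditional mean of $\langle u_i,p\rangle^2$ is at most $\|p\|^2/(d-k)$. By Markov's inequality and a union bound, all of them satisfy
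$$|\langle u_i,p\rangle|\le\tfrac\nu2\|p\|\quad\text{for every }i\text{ above the current level},\tag{7}$$
except with probability $4k(2T+1)/(\nu^2(d-k))$. This tends to zero as $d\to\infty$.

When (7) holds, the ideal answers are the true answers. To see this, consider a contact with client $m$ that is answered at level $j$. Either the level did not change, or $m\in S_{j-1}$. In both cases $m\notin S_j$. So $f_m-f_m^{<j}$ is a nonnegative combination of links with $i>j$. By (7), it vanishes at the query point and at the ideal proximal answer.

A nonnegative differentiable function has zero gradient where it vanishes, so the value and the gradient are correct. Adding a nonnegative function that vanishes at a minimizer preserves that minimizer, so the proximal answer is correct too.

Together with (6), this shows that the algorithm fails whenever (7) holds and the ideal run ends below level $k$.

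**The ideal run is slow.** For $0\le i<k$, imagine freezing the level from the moment it reaches $i$. Let $Q_i$ be the set of clients in the next $B-1$ contacts, or fewer if the algorithm stops. If level $i$ is never reached, let $Q_i=\emptyset$. The set $Q_i$ is determined by the coins, the vectors $u_1,\dots,u_k$ and the sets $S_0,\dots,S_{i-1}$.

Call $i$ *slow* if $S_i\cap Q_i=\emptyset$. Leaving a slow level takes at least $B$ contacts. Conditionally on the variables just listed, $i$ is slow with probability at least
$$\prod_{l=0}^{s-1}\Big(1-\frac{B-1}{M'-l}\Big)\ge2^{-s},$$
because $B-1\le M'/4$ and $M'-l\ge M'/2$. For $s=1$, the product is at least $3/4$.

Since $T<Bk/2$, the run ends below level $k$ if at least $k/2$ levels are slow. All $k$ levels are slow with probability at least $2^{-sk}$. For $s=1$, Markov's inequality shows that at least half are slow with probability at least $1/2$. Taking $d$ large and averaging over the random instance proves both claims. ∎

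**Proof of Theorem 1.** Note that $\lceil(N_s-1)/20\rceil\ge N_s/21$. Since $\beta<1/3$, Lemma 1 with $s=1$ gives $T\ge cMN_1$. In particular, $T\ge cM$.

Next let $s\le\lceil M'/2\rceil$, and put
$$k=\min\big\{\lceil(N_s-1)/20\rceil,\ \lfloor\Lambda/(2s)\rfloor\big\}.$$
If $k\ge1$, then $\frac23\,2^{-sk}>\beta$. This is immediate for $\beta=0$, and otherwise follows from $2^{-sk}\ge\sqrt\beta\ge2\beta$. So Lemma 1 gives $T\ge Bk/2$. If $k=0$, then $\Lambda/s<2$ and we use $T\ge cM$. In both cases $T\ge cM\min\{N_s,\Lambda/s\}$. As $\lceil M'/2\rceil\ge M/6$, Fact 3 extends this to every $s$. Thus
$$T\ge cMN_1\qquad\text{and}\qquad T\ge cM\min\{N_s,\Lambda/s\}\ \text{ for all }s\in[M].\tag{8}$$

If $N_s<\Lambda/s$ for all $s$, then (8) gives $T\ge cMN_M$. Otherwise, take the smallest $s$ with $N_s\ge\Lambda/s$. If $s=1$, the first inequality in (8) gives $T\ge cMN_s$. If $s>1$, the second inequality at $s-1$ and Fact 3 give $T\ge cMN_s/2$. Finally, $N_s\ge\frac12(N_s+\Lambda/s)$ for this $s$. ∎

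## C Proofs for a single trial (Algorithm 1)

Each line of Algorithm 1 uses $\mathcal O(K^5M)$ contacts, which proves the cost claim in Proposition 1. In the rest of this section, the constants $C$ do not depend on $K$. From (3),
$$\rho\ge K\gamma,\qquad\eta\rho s=K^{-3},\qquad\eta n=K/\gamma,\qquad\rho s/n=\gamma/K^4.\tag{9}$$

Let $\Phi=f+\frac\gamma2\|\cdot-y\|^2$. Let $p$ minimize $\Phi$, and let $v$ minimize $H$. Define
$$V(u)=\operatorname{avg}\|\nabla h_m(u)-\nabla f(u)\|^2,\qquad r^2=\|y-p\|^2+\frac{s\,V(p)}{\gamma^2M},$$
$$\ell_\gamma=\min_u\Big[\ell(u)+\frac\gamma2\|u-y\|^2\Big]=\ell(y)-\frac{\|g\|^2}{2\gamma}.$$
Since $\ell\le F\le f$, we always have $\ell_\gamma\le H(v)\le\Phi(p)$. The next two lemmas use only the convexity of the clients.

### C.1 Solving the lower model

**Lemma 2.** *We have $\|y-v\|\le2r$ and $\operatorname{avg}\|G_m(v)\|^2\le\rho^2r^2s/M$.*

*Proof.* Let $e_m=\nabla h_m(p)$. Then $\operatorname{avg}e_m=\gamma(y-p)$, and
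$$\operatorname{avg}\|e_m\|^2=V(p)+\gamma^2\|y-p\|^2\le\gamma^2r^2M/s=\gamma\rho r^2/K.$$
By convexity of $h_m$ and the identity $P_m(v)=v-G_m(v)/\rho$,
$$F_m(v)=h_m(P_m(v))+\frac{\|G_m(v)\|^2}{2\rho}\ge h_m(p)+\langle e_m,v-p\rangle+\frac{\|G_m(v)-e_m\|^2-\|e_m\|^2}{2\rho}.$$
Average over $m$, add $\frac\gamma2\|v-y\|^2$, and use $H(v)\le\Phi(p)$. This gives
$$\gamma\rho\|v-p\|^2+\operatorname{avg}\|G_m(v)-e_m\|^2\le\operatorname{avg}\|e_m\|^2.$$
Hence $\|v-p\|\le r$, which gives the first claim. Also
$$\operatorname{avg}\|G_m(v)\|^2\le4\operatorname{avg}\|e_m\|^2\le\frac{4\rho^2r^2s}{K^2M},$$
which gives the second. ∎

**Lemma 3.** *For sufficiently large $K$,*
$$H(\bar x)-\ell_\gamma\le C\gamma r^2/K\tag{10}$$
*with probability at least $1-e^{-4s}$, and with certainty if $s=M$.*

*Proof.* Suppose first that $s=M$, so that $\rho=K\gamma$. Each gradient step contracts the distance to $v$ by a factor $K/(K+1)$. For large $K$,
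$$\|\nabla H(\bar x)\|\le2r(K+1)\gamma\Big(\frac K{K+1}\Big)^{K^2}\le\frac{\gamma r}K.$$
Since $H(\bar x)-\ell_\gamma=\|\nabla H(\bar x)\|^2/(2\gamma)$, this proves (10). From now on, let $s<M$.

**The control variates.** By Lemma 2, fewer than $s$ clients have $\|G_m(v)\|>\rho r$. Also $\|G_m(y)-G_m(v)\|\le2\rho r$ for every $m$. So every client not selected in line 3 has $\|G_m(y)\|\le3\rho r$, and hence $\|G_m(v)\|\le5\rho r$. Each of the $s$ selected clients has $\|G_m(v)-b_m\|\le2\rho r$. Therefore
$$\max_m\|G_m(v)-b_m\|\le5\rho r,\qquad\operatorname{avg}\|G_m(v)-b_m\|^2\le5\rho^2r^2s/M.\tag{11}$$

**The trajectory.** Write $x_{t+1}=x_t-\eta\nabla H(x_t)-\xi_t$. Here $\xi_t$ is the vector $\eta(G_{m_t}(x_t)-b_{m_t})$ minus its conditional mean. Let $\mathbb E_t$ denote expectation given $m_0,\dots,m_{t-1}$, and define
$$a_t=\langle\nabla H(x_t),x_t-v\rangle,\qquad\Psi_t=\|x_t-v\|^2+\eta\sum_{i<t}a_i.$$
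By Fact 1,
$$\operatorname{avg}\|G_m(x_t)-G_m(v)\|^2\le\rho a_t,\qquad\|\nabla H(x_t)\|^2\le2\rho a_t.\tag{12}$$

Let $\tau$ be the first $t\le n$ with $\Psi_t>9r^2$, or $n$ if there is none. For $t<\tau$ we have $\|x_t-v\|\le3r$. Since $\eta a_t\le2\eta\rho\|x_t-v\|^2\le\|x_t-v\|^2$, we also have $\eta\sum_{t<\tau}a_t\le9r^2$. By (9), (11) and (12),
$$\|\xi_t\|\le16\eta\rho r=\frac{16r}{K^3s}\quad\text{for }t<\tau,$$
$$\sum_{t<\tau}\mathbb E_t\|\xi_t\|^2\le2\eta^2\rho\sum_{t<\tau}a_t+\frac{10n\eta^2\rho^2r^2s}M\le\frac{28r^2}{Ks}.$$

By (12) and $2\eta\rho\le1$, we have $\|x_t-v-\eta\nabla H(x_t)\|^2\le\|x_t-v\|^2-\eta a_t$. Consequently
$$\Psi_{t+1}-\Psi_t\le Y_t:=\|\xi_t\|^2-2\langle\xi_t,\ x_t-v-\eta\nabla H(x_t)\rangle.$$
For $t<\tau$, we have $|Y_t|\le7r\|\xi_t\|$ and $\mathbb E_tY_t=\mathbb E_t\|\xi_t\|^2$.

Apply Fact 2 to $\xi_t\mathbf 1_{t<\tau}$ and to $(Y_t-\mathbb E_tY_t)\mathbf 1_{t<\tau}$. Except with probability $4e^{-7s}$,
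$$\Big\|\sum_{t<\tau}\xi_t\Big\|\le\frac{Cr}{\sqrt K},\qquad\Psi_\tau\le4r^2+\frac{28r^2}K+\frac{Cr^2}{\sqrt K}.$$
For large $K$, the last bound is at most $9r^2$. This forces $\tau=n$ and $\Psi_t\le9r^2$ for all $t\le n$. On this event,
$$\bar a:=\frac1n\sum_{t<n}a_t\le\frac{9\gamma r^2}K,\qquad\Big\|\frac1n\sum_{t<n}\nabla H(x_t)\Big\|=\frac{\|x_0-x_n-\sum_t\xi_t\|}{\eta n}\le\frac{6\gamma r}K.\tag{13}$$
Convexity and $\gamma$-strong convexity of $H$ also give
$$H(\bar x)-H(v)\le\bar a,\qquad\gamma\|\bar x-v\|^2\le\bar a.\tag{14}$$

**The certificate.** Condition on such a trajectory. If the $i$-th tangent in line 5 belongs to client $m$ and index $t$, put
$$Z_i=F_m(v)-F_m(x_t)-\langle G_m(x_t),v-x_t\rangle,\qquad X_i=G_m(x_t)-G_m(v).$$
The $n$ pairs $(Z_i,X_i)$ are independent. Let $\bar Z$ and $\bar X$ be their averages. All clients appear equally often, so
$$\ell(u)=F(v)-\bar Z+\langle\nabla F(v)+\bar X,u-v\rangle.$$
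Since $\nabla H(v)=0$, this yields
$$\ell_\gamma=H(v)-\bar Z-\frac{\|\bar X\|^2}{2\gamma}.\tag{15}$$

We have $0\le Z_i\le5\rho r^2$. Convexity of $F$ gives $\mathbb E\bar Z\le\bar a$, so $\sum_i\mathbb EZ_i^2\le5\rho r^2n\bar a$. By Fact 2, (9) and (13), $\bar Z\le C\gamma r^2/K$ except with probability $2e^{-7s}$.

Similarly, $\|X_i\|\le3\rho r$, and $\sum_i\mathbb E\|X_i\|^2\le n\rho\bar a$ by (12). The mean is
$$\mathbb E\bar X=\frac1n\sum_{t<n}\nabla H(x_t)-\gamma(\bar x-v),$$
and its norm is at most $C\gamma r/\sqrt K$ by (13) and (14). By Fact 2, $\|\bar X\|\le C\gamma r/\sqrt K$ except with probability $2e^{-7s}$.

Substituting these two bounds into (15) and using (14) proves (10). The total failure probability is at most $8e^{-7s}\le e^{-4s}$. ∎

### C.2 Proof of Proposition 1

It suffices to show that (10) implies (4). Let $\Delta=\Phi(x^+)-\ell_\gamma$. Then (4) is equivalent to
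$$\Delta\le\frac\gamma2\|x^+-y\|^2+\frac{\Gamma_s}{4\gamma}(f-\ell)(w).\tag{16}$$

**From the model to $f$.** Write $P_m=P_m(\bar x)$, so that $\operatorname{avg}(P_m-x^+)=0$. Convexity of each $h_m$ at $x^+$ gives
$$\begin{aligned}F(\bar x)&\ge f(x^+)+\operatorname{avg}\Big[\langle\nabla h_m(x^+)-\nabla f(x^+),P_m-x^+\rangle+\frac\rho2\|P_m-x^+\|^2\Big]+\frac\rho2\|x^+-\bar x\|^2\\&\ge f(x^+)-\frac{V(x^+)}{2\rho}+\frac\rho2\|x^+-\bar x\|^2.\end{aligned}$$
Young's inequality gives
$$\frac\gamma2\|x^+-y\|^2\le\frac\gamma2\|\bar x-y\|^2+\frac\rho2\|x^+-\bar x\|^2+\frac{\gamma^2\|\bar x-y\|^2}{2(\rho-\gamma)}.$$
By (10) and strong convexity, $\|\bar x-v\|\le r$ for large $K$, so $\|\bar x-y\|\le3r$. Combining these bounds,
$$\Phi(x^+)\le H(\bar x)+\frac{V(x^+)}{2\rho}+\frac{9\gamma r^2}K.$$
Now apply (10), the definition of $r$, and $1/\rho=s/(K\gamma M)$. We fix $K$ large enough that the result reads
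$$100\,\Delta\le\gamma\|y-p\|^2+\frac s{\gamma M}\big(V(p)+V(x^+)\big).\tag{17}$$
Also $\frac\gamma2\|x^+-p\|^2\le\Phi(x^+)-\Phi(p)\le\Delta$, so
$$\gamma\|y-p\|^2\le2\gamma\|x^+-y\|^2+4\Delta.\tag{18}$$

**Case $\omega=y$.** Here $\Gamma_s^2=\delta^2s/M\le\gamma^2$. Assumption 1 gives $\frac s{\gamma M}V(u)\le\gamma\|u-y\|^2$ for all $u$. Then (17) and (18) give $92\Delta\le5\gamma\|x^+-y\|^2$, which implies (16).

**Case $\omega=w$.** Here $\Gamma_s=Ls/M\le\gamma$. Let $\ell_m$ be the average of the tangents of client $m$, plus $\langle c_m,\cdot\rangle$. Then $\ell_m\le f_m$ and $\operatorname{avg}\ell_m=\ell$. Applying Fact 1 to $f_m-\ell_m$ at $u$ and at $w$ gives
$$V(u)\le\operatorname{avg}\|\nabla f_m(u)-\nabla f_m(w)\|^2\le4L\big[(f-\ell)(u)+(f-\ell)(w)\big].$$
For $u\in\{p,x^+\}$, we have $(f-\ell)(u)\le\Phi(u)-\ell_\gamma\le\Delta$. Then (17) and (18) give
$$88\Delta\le2\gamma\|x^+-y\|^2+\frac{8\Gamma_s}\gamma(f-\ell)(w),$$
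which again implies (16). ∎

## D Proofs for Certified SVRP (Algorithm 2)

**Lemma 4.** *An attempt that does not abort returns an $\epsilon$-solution. It requires $IJ\le15N_s$ accepted trials.*

*Proof.* The weights satisfy $\gamma\alpha_j^2\le A_{j+1}$ and $A_{j+1}\le2A_j+\frac1{2\gamma}$. Since $A_j\ge1/\mu$ and $\gamma=\max\{\Gamma_s,\sqrt{\mu\Gamma_s}\}$,
$$\frac{\Gamma_s}{4\gamma}A_{j+1}\le\Big(\frac{\Gamma_s}{2\gamma}+\frac{\mu\Gamma_s}{8\gamma^2}\Big)A_j\le A_j.$$
Multiply (4) by $A_{j+1}$. Use the identity $A_{j+1}\ell(y)=A_j\ell(w)+\alpha_j\ell(z)$ and the bound $\ell(z)\le f_*+\langle g,z-x_*\rangle$. This gives
$$A_{j+1}f(x^+)\le A_jf(w)+\alpha_jf_*+\alpha_j\langle g,z-x_*\rangle-\frac{\alpha_j^2}2\|g\|^2.$$
Hence $A_j(f(w)-f_*)+\frac12\|z-x_*\|^2$ does not increase during a stage. At the start of the stage, it is at most $\frac2\mu(f(w)-f_*)$ by strong convexity. So one stage multiplies the gap by at most
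$$\frac2{\mu A_J}\le\frac2{(2+\sqrt{\mu/\gamma})^2}\le\frac1{2+\sqrt{\mu/\gamma}},$$
and $I$ stages give an $\epsilon$-solution.

If $\Gamma_s\ge\mu$, then $J\le5\sqrt{\Gamma_s/\mu}\le5/\log(1+\sqrt{\mu/\Gamma_s})$ and $I\le3\log(1/\epsilon)$. If $\Gamma_s<\mu$, then $J\le4$, and $I\le2N_s$ because $(2+\sqrt{\mu/\gamma})^2\ge1+\sqrt{\mu/\Gamma_s}$. In both cases $IJ\le15N_s$. ∎

**Proof of Theorem 2.** Correctness follows from Lemma 4. Let $E\ge30N_s$. If Attempt$(s,E)$ aborts, then at least $E/2$ of its $E$ trials were rejected. Proposition 1 applies to each trial conditionally on the past. A union bound over the set of rejected trials gives
$$\Pr(\text{abort})\le2^Ee^{-2sE}\le e^{-sE}.\tag{19}$$
If $s=M$, the attempt cannot abort.

Fix $s\in[M]$ and $\beta>0$, and let $E$ be the first power of two with $E\ge\max\{30N_s,\Lambda/s\}$. At this budget, the main loop uses some $s'\ge s$. By (19), it continues past this budget with probability at most $e^{-sE}\le\beta$. Up to that point it has run at most $2E$ trials, which cost at most $CM(N_s+\Lambda/s)$ contacts.

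Likewise, the algorithm always stops by the first power of two $E\ge30N_M$, after at most $CMN_M$ contacts. The smallest of these bounds is $C\,\mathcal T(\epsilon,\beta)$. ∎

## E Proofs of the corollaries

**Proof of Corollary 1.** By Theorems 1 and 2, it suffices to evaluate (2). In cases (i) and (ii) we have $\Gamma_s\ge\mu$ for all $s$. So $N_s=\Theta((s/M)^aD)$, with $a=1/4$ and $a=1/2$ respectively.

The terms $(s/M)^aD$ and $\Lambda/s$ are equal at $s_0=(\Lambda M^a/D)^{1/(1+a)}$. If $s_0\le1$, then (2) is of order $M^{1-a}D$. If $s_0\ge M$, it is of order $MD$. In between, it is of order
$$M\Lambda/s_0=(MD)^{1/(1+a)}\Lambda^{a/(1+a)}.$$
In case (iii), $\mathcal T=\Theta(MN_1)$ and $\log(1+\sqrt{\mu/\Gamma_1})=\Theta(\log(\sqrt M\mu/\delta))$. ∎

**Proof of Corollary 2.** For the upper bound, let $CM$ bound the cost of a trial. Run Attempt$(s,E)$ with $s=\min\{M,\lceil8ChM\rceil\}$, $E=\lceil30N_s\rceil$ and budget $T=CME$. If $s=M$, the attempt is deterministic and succeeds. Otherwise, we use the data-processing bound
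$$\mathsf Q(\mathcal E)\le\frac{\mathrm{KL}(\mathsf Q\|\mathsf P)+\log2}{\log(1/\mathsf P(\mathcal E))},$$
valid for any event $\mathcal E$. Together with (19), it bounds the probability of aborting by $(hCME+\log2)/(sE)\le1/4$. By Fact 3, $T=\mathcal O(MN_{s_h})$.

For the lower bound, suppose that on some instance the failure event $\mathcal E$ has $\mathsf P(\mathcal E)>e^{-hT}/4$. Let $\mathsf Q$ have density $\min\{e^{hT},1/\mathsf P(\mathcal E)\}$ with respect to $\mathsf P$ on $\mathcal E$, and a constant density off $\mathcal E$. Then $\mathrm{KL}(\mathsf Q\|\mathsf P)\le hT$ and $\mathsf Q(\mathcal E)>1/4$, so the algorithm is not $h$-robust.

An $h$-robust algorithm therefore satisfies (8) with $\Lambda\ge hT$. Let $c$ be the constant in (8). If $chM<2$, then $s_h=\mathcal O(1)$, and the claim follows from $T\ge cMN_1$ and Fact 3. Otherwise, take $s=\min\{M,\lfloor chM/2\rfloor\}$. Then $cM\Lambda/s\ge2T>T$, so (8) forces $T\ge cMN_s$. Since $s=\Omega(s_h)$, Fact 3 completes the proof. ∎
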